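\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Fast Liquidity Freezes in Several Stocks]{Fast Liquidity Freezes in Several Stocks: Explicit Formulas Hold for Two and Can Fail for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agent with power or logarithmic utility consumes and invests, without short sales or leverage, in stocks whose trading is interrupted by a fast, finite, irreducible Markov chain. For one stock, Ludkovski and Min (2010) found by formal expansion that the limiting value is given by Merton's formula with an explicitly modified Sharpe ratio. We prove that the limit has Merton's form for any number of stocks, provided that the interest rate is nonnegative and that formula is finite. For two stocks, the squared effective Sharpe ratio is always a piecewise rational function of the parameters, with finitely many pieces. We then exhibit three independently freezing stocks for which its derivative in one drift has a dense set of kinks in an interval, so that no piecewise analytic formula exists. The example works whenever the reopening rate is at least twenty times the freezing rate.
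\end{abstract}

\maketitle

\section{Introduction}

In the consumption-investment problem of \citet{Merton}, the risky assets enter the value function through one number, the Sharpe ratio. This simplicity often survives when the market is modulated by a rapidly varying factor. Under fast regime switching \citep{BR} or fast stochastic volatility \citep{FSZ}, the limiting value is obtained by averaging the squared Sharpe ratio. The reason is that the agent can adapt her portfolio to each state separately.

Trading halts remove this freedom. \citet{DKS} studied terminal wealth in a market that is occasionally closed, and \citet{LM}, LM hereafter, treated consumption on an infinite horizon. LM also let a single stock freeze and reopen on a fast time scale. Their formal expansion again gives Merton's formula, with a squared Sharpe ratio that is a rational function of the data. If the frozen stock earns the riskless rate and does not jump, the result is simply the average over regimes. LM name several stocks as a natural extension, at the expense of tractability.

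In this paper we determine how many stocks such formulas can accommodate. We keep the assumptions of LM, including the ban on short sales and leverage, but allow different stocks to be frozen at different times. A new effect then appears. Capital locked in one stock limits what can be bought of the others, and these smaller positions may be locked in turn. The portfolio thus remembers the order of past freezes, however short they are.

We obtain three results. First, for any number of stocks the value converges to Merton's formula, provided that the interest rate is nonnegative and that formula is finite. The effective Sharpe ratio comes from a long-run average control problem (Theorem \ref{thm:hom}). Second, for at most two stocks and any finite irreducible chain of regimes, this problem has an optimal rule with finitely many portfolios, and its value is piecewise rational (Theorem \ref{thm:two}).

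Our main result is that the second statement cannot be extended to three stocks (Theorem \ref{thm:three}). In the example, each stock has its own independent copy of the two-state chain of LM, with a reopening rate at least twenty times the freezing rate. Frozen stocks earn the riskless rate, and prices do not jump. As one drift varies over an explicit interval, the derivative of the squared effective Sharpe ratio has a kink in every subinterval. No rule with finitely many portfolios is optimal.

Our closest predecessor is LM. Their model was later embedded in a regime-switching model with random trading times by \citet{GGP}, and was adapted to option pricing by \citet{LS}. Both papers consider one stock. We know of no earlier treatment of the fast-scale limit with asynchronous freezes. That effective coefficients solve an ergodic control problem is a general principle; see \citet{AB} and, for transaction costs, \citet{ST}. Our convergence proof adapts the perturbed test function method of \citet{Evans}.

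The example should be compared with the classical fact that a long-only mean-variance portfolio is piecewise linear in the drifts, with finitely many pieces \citep{Markowitz}. Our optimal rule is an iterated function system. Such systems have been used to produce fractal steady states in stochastic growth models \citep{MP,MMP}. Here the system is generated by the freezes, and the irregularity appears in the dependence of the value on a parameter. An analogue in Hamiltonian dynamics is the dense set of corners of the minimal average action \citep{Mather}.

Section \ref{sec:market} describes the market and Section \ref{sec:hom} identifies the limit. Sections \ref{sec:two} and \ref{sec:three} treat two and three stocks, and Section \ref{sec:concl} concludes. The proofs for Section \ref{sec:hom} are in the Appendix.

\section{Market with Asynchronous Freezes}\label{sec:market}

Let $(M_t)$ be an irreducible Markov chain on a finite set $E$, with generator $Q=(q_{ee'})$. There are $d$ stocks. In regime $e$, those in $F(e)\subseteq\{1,\dots,d\}$ are \emph{frozen} and the others are \emph{open}. Each stock is open in at least one regime. The market is driven by $M^\eps_t=M_{t/\eps}$ and an independent $d$-dimensional Brownian motion $W$:
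\[
\frac{dS^i_t}{S^i_{t-}}=
\begin{cases}
\mu_i\,dt+(\sigma\,dW_t)_i-\eps L_i\,dN^i_t, & i\notin F(M^\eps_{t-}),\\
\alpha_i\,dt, & i\in F(M^\eps_{t-}).
\end{cases}
\]
Here $N^i$ counts the freezes of stock $i$, $0\le\eps L_i<1$, and $\Sigma=\sigma\sigma^T$ is positive definite. Cash earns interest at rate $r\ge0$. With one stock and two regimes, this is the fast-scale model of LM.

\subsection{Wealth Dynamics}
The agent starts with cash $x>0$. She chooses a progressively measurable consumption rate $c_t\ge0$ and predictable portfolio weights $\pi_t$ in the simplex $\Delta=\{\pi\in\R^d_+:|\pi|\le1\}$, where $|\cdot|$ is the $\ell^1$-norm. Her wealth obeys
\[
dX_t=X_{t-}\Bigl(r(1-|\pi_t|)\,dt+\sum_i\pi^i_t\frac{dS^i_t}{S^i_{t-}}\Bigr)-c_t\,dt
\]
and must stay positive. The number of shares $\pi^i_tX_{t-}/S^i_{t-}$ must be constant during each freeze of stock $i$, endpoints included.

\subsection{Utility of Consumption}
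Let $\gamma<1$ and $R=1-\gamma$. Put $u(c)=c^\gamma/\gamma$, or $u(c)=\log c$ if $\gamma=0$. For $\rho>0$, the value function is
\[
V^\eps(x)=\sup_{\pi,c}\E\int_0^\infty\e^{-\rho t}u(c_t)\,dt,
\]
where the supremum is over the above strategies with $\E\int_0^\infty\e^{-\rho t}u(c_t)^-dt<\infty$.

For a number $G$ such that $k=(\rho-\gamma(r+G))/R$ is positive, write
\[
\hat V_G(x)=k^{-R}\,\frac{x^\gamma}{\gamma}\quad(\gamma\ne0),\qquad
\hat V_G(x)=\frac{\log(\rho x)}{\rho}+\frac{r+G-\rho}{\rho^2}\quad(\gamma=0).
\]
This is Merton's value function for a market with squared Sharpe ratio $2RG$.

\section{Homogenized Value}\label{sec:hom}

On the time scale of $M$, wealth hardly moves, so a frozen stock keeps its weight. In regime $e$, the risk-adjusted excess return of a portfolio is
\[
f_e(\pi)=\sum_{i\in F(e)}(\alpha_i-r)\pi^i
+\sum_{i\notin F(e)}\Bigl(\mu_i-r-L_i\!\!\sum_{e':\,i\in F(e')}\!\!q_{ee'}\Bigr)\pi^i
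-\frac R2\sum_{i,j\notin F(e)}\Sigma_{ij}\pi^i\pi^j.
\]
The portfolios reachable from $\pi$ form the set $\Delta_e(\pi)=\{\tilde\pi\in\Delta:\tilde\pi^i=\pi^i\text{ for }i\in F(e)\}$.

A \emph{rule} is a process $(\pi_t)$ that is a function of the sequence of regimes visited by $M$ up to time $t$, and satisfies $\pi_t\in\Delta_{M_t}(\pi_{t-})$ with $\pi_{0-}=0$. Its \emph{reward} is
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf_{M_t}(\pi_t)\,dt.
\]
From now on, $G$ denotes the supremum of the rewards of all rules. We call $2RG$ the squared effective Sharpe ratio.

\begin{lemma}\label{lem:cell}
The number $G$ does not depend on $M_0$. There are concave Lipschitz functions $v_e$ on $\Delta$, with $v_e$ depending only on the coordinates in $F(e)$, such that
\begin{equation}\label{eq:cell}
G=\max_{\tilde\pi\in\Delta_e(\pi)}\Bigl\{f_e(\tilde\pi)+\sum_{e'}q_{ee'}v_{e'}(\tilde\pi)\Bigr\},\qquad e\in E,\ \pi\in\Delta.
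\end{equation}
A rule that always selects a maximizer in \eqref{eq:cell} is optimal.
\end{lemma}

\begin{thm}\label{thm:hom}
In the market of Section \ref{sec:market}, suppose that $\rho>\gamma(r+G)$. Then $V^\eps(x)\to\hat V_G(x)$ as $\eps\to0$, for every $x>0$ and every initial regime.
\end{thm}

\begin{rem}
Suppose that all stocks freeze together at rate $\la_{01}$ and reopen together at rate $\la_{10}$. Call the open regime $0$ and the frozen regime $1$, and put $\bar\la=\la_{10}/(\la_{01}+\la_{10})$. Eliminating $v$ from \eqref{eq:cell} gives the finite quadratic program $G=\max_\Delta\{\bar\la f_0+(1-\bar\la)f_1\}$. For one stock and an interior maximizer,
\[
2RG=\frac{\bar\la}{\sigma^2}\Bigl(\mu-r-\la_{01}L+\frac{\la_{01}}{\la_{10}}(\alpha-r)\Bigr)^2.
\]
This is the formula of LM for logarithmic utility. It holds unchanged for power utility, where the expression in LM has an extra factor $1/\gamma$ in the last term.
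\end{rem}

\section{Two Stocks}\label{sec:two}

With two stocks, a frozen position only places a cap on the other one. This leaves finitely many possible portfolios.

\begin{thm}\label{thm:two}
Let $d\le2$. Then some optimal rule uses at most $(4|E|+2)^2$ portfolios. Moreover, fix $E$, $F$ and the set of pairs with $q_{ee'}>0$. Then the space of parameters $(Q,\mu,\alpha,r,L,\Sigma,R)$ is a finite union of semialgebraic sets, on each of which $G$ is a rational function that is a polynomial of degree at most two in $\mu$.
\end{thm}

\begin{proof}
We treat $d=2$; for $d=1$, delete the second coordinate. Call a function on $\Delta$ separable if it is the sum of a function of $\pi^1$ and a function of $\pi^2$. Let $E_2$ be the set of regimes in which both stocks are frozen. For $e\notin E_2$, the function $v_e$ depends on at most one coordinate. For $e\in E_2$, equation \eqref{eq:cell} reads
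\[
\sum_{e'\in E_2}q_{ee'}v_{e'}=G-f_e-\sum_{e'\notin E_2}q_{ee'}v_{e'},
\]
and $f_e$ is linear. Since $Q$ is irreducible and $E_2\ne E$, the matrix on the left is invertible. Hence every $v_e$ is separable.

If only stock $i$ is open in regime $e$, and $j$ is the other stock, the objective in \eqref{eq:cell} is therefore a concave function of $\tilde\pi^i$ plus a function of $\pi^j$. It is maximized at $\tilde\pi^i=\min(a_e,1-\pi^j)$ for a constant $a_e\in[0,1]$. If both stocks are open, a constant $(a_e^1,a_e^2)\in\Delta$ is a maximizer. Let $a$ be the vector of these at most $2|E|$ thresholds. Every such vector defines a rule, and one of these rules is optimal by Lemma \ref{lem:cell}. Each weight that it uses belongs to the list $0,1,a_l,1-a_l$. This proves the first claim.

Regard the list as a set of formal symbols, and fix a total order on it. The threshold vectors whose values weakly respect this order form a compact polytope $P$. For $a\in P$, the regime and the two current symbols form a finite Markov chain that does not depend on $a$. Its transition graph is fixed, so its limiting distribution from the given initial state is rational in $Q$. The reward is thus a polynomial of degree at most two on $P$, with coefficients rational in the parameters. The vector $\mu$ enters linearly and is absent from the quadratic part. The number $G$ is the largest of the maxima of these finitely many polynomials over their polytopes.

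Take a maximizer in a face of $P$ of the least possible dimension. It is a critical point of the reward on the affine hull of that face. The Hessian there is nonsingular, since otherwise the reward would be constant along a line leading to a smaller face. By Cramer's rule, $G$ always equals one of finitely many rational functions, each of degree at most two in $\mu$. Finally, $G$ is semialgebraic by the Tarski--Seidenberg theorem, and so are the sets on which it equals each of them.
\end{proof}

\section{Three Stocks}\label{sec:three}

Consider three stocks, all open at time zero. Independently of the others, each freezes at rate $\la_{01}$ and reopens at rate $\la_{10}$. Let $\alpha_i=r$, $L_i=0$ and
\begin{equation}\label{eq:example}
\Sigma=\sigma_0^2A,\qquad
A=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{pmatrix},\qquad
\mu_i-r=R\sigma_0^2\,b_i,\qquad b=(1,1+s,1).
\end{equation}
Stock 1 is thus an inferior substitute for stock 2. We regard $G$ as a function of $s\in J=(0.40,0.42)$.

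\begin{thm}\label{thm:three}
In this market, let $R>0$, $\sigma_0>0$ and $0<\la_{01}\le\la_{10}/20$.
\begin{enumerate}
\item[(i)] The function $G$ is continuously differentiable on $J$, and $G'$ is strictly concave. The measure $-G'''$ is purely atomic, and its atoms are dense in $J$. In particular, $G$ is not twice differentiable throughout any subinterval of $J$.
\item[(ii)] For each $s\in J$ there are $c_0,K>0$ such that, for all $N\ge1$, every rule that uses at most $N$ portfolios has reward at most $G(s)-c_0N^{-K}$.
\end{enumerate}
\end{thm}

The base case of LM, $\la_{01}=0.1$ and $\la_{10}=2$, satisfies the condition on the rates. Part (i) excludes explicit formulas in a broad sense. Every function of one variable that is definable in the real field with the exponential and the restricted analytic functions is analytic off a finite set \citep{DM}. This class covers finite combinations of arithmetic operations, powers, logarithms, case distinctions, roots of equations and finite-dimensional maximizations. So $G$ is not in the class. Neither is $\lim_{\eps\to0}V^\eps(x)$ when Theorem \ref{thm:hom} applies on $J$, since $G$ can be recovered from it by an elementary formula.

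For the proof, we construct an optimal rule in which each open stock is charged for the capital that it would lock up in a freeze. We then follow the short-sale constraint on stock 1 after each possible history. Rescaling time and rewards, we assume that $\la_{10}=1$, $\la_{01}=\la\le1/20$ and $R\sigma_0^2=1$. We identify a regime with its frozen set $F$, so that
\[
f_F(\pi)=\sum_{j\notin F}b_j\pi^j-\frac12\sum_{i,j\notin F}A_{ij}\pi^i\pi^j.
\]
In this section $(x,y,z)$ denotes the coordinates of a portfolio, and $\osc$ means supremum minus infimum.

\subsection{Histories and Capital Charges}
A \emph{history} is a path $w=(F_0,\dots,F_n)$ of the jump chain of $M$ with $F_0=\emptyset$ and $F_1,\dots,F_n\ne\emptyset$. It has \emph{length} $n$, \emph{type} $F(w)=F_n$ and parent $w^-=(F_0,\dots,F_{n-1})$. The root is $o=(\emptyset)$. Let $H_t$ be the path of $M$ since it was last in $\emptyset$. This is an irreducible, positive recurrent Markov chain on histories. Denote its stationary law by $(p_w)$. Transition rates are at least $\la$ and exit rates are at most $3$, so
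\begin{equation}\label{eq:pw}
p_w\ge(\la/3)\,p_{w^-}.
\end{equation}

Let $\kappa=(\kappa_w^j)_{j\notin F(w)}$ be a bounded array of \emph{charges}, and let $\beta_w^j=b_j-\kappa_w^j$ be the net drifts. For histories of types $\{1\}$, $\{2\}$ and $\{3\}$ respectively, define
\begin{equation}\label{eq:maps}
\begin{aligned}
T_1(x,a)&=\Bigl(x,\frac{1-x+a}2,\frac{1-x-a}2\Bigr), & a_w&=\beta_w^2-\beta_w^3,\\
T_2(y,a)&=\Bigl(\frac{1-y+a}2,y,\frac{1-y-a}2\Bigr), & a_w&=\beta_w^1-\beta_w^3,\\
T_3(z,a)&=(g^+,1-z-g^+,z),\quad g=\frac{1-z}2-a,\qquad & a_w&=\beta_w^2-\beta_w^1.
\end{aligned}
\end{equation}
Note that the second coordinate of $T_3$ is $\min\{1-z,(1-z)/2+a\}$.

Set $\pi_o=T_1(0,\beta_o^2-\beta_o^3)$. Recursively, set $\pi_w=T_i(\pi^i_{w^-},a_w)$ if $w$ has type $\{i\}$, and $\pi_w=\pi_{w^-}$ if at least two stocks are frozen. For $w$ of type $\{3\}$, write $g_w$ for the corresponding value of $g$.

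Next we define multipliers for the budget and short-sale constraints. If $j$ is the highest-numbered open stock at $w$, put
\[
\eta_w=\partial_jf_{F(w)}(\pi_w)-\kappa^j_w=\beta^j_w-\ell_w.
\]
Here $\ell_w$ is $z$ if $j=3$ and $x$ if $j=1$. If $j=2$, it is either $y$ or $y+x/2=(1+y-z)/2$. If all stocks are frozen, put $\eta_w=\eta_{w^-}$. Put $m_o=\beta_o^2-\beta_o^1-\pi_o^2/2$, $m_w=g_w^-$ for type $\{3\}$, and $m_w=0$ otherwise. Substitution of \eqref{eq:maps} gives
\begin{equation}\label{eq:foc}
\partial_jf_{F(w)}(\pi_w)=\eta_w+\kappa_w^j-m_w1_{\{j=1\}}\quad\text{for all }j\notin F(w),\qquad m_w\pi_w^1=0.
\end{equation}

The charge on a stock should be the freezing rate times the expected cost of capital during the freeze. For $j\in F(w)$, let
\[
U^j(w)=\E\Bigl[\int_0^{\tau_j}\eta_{H_t}\,dt\Bigm|H_0=w\Bigr],
\]
where $\tau_j$ is the reopening time of stock $j$. For $j\notin F(w)$, let $wj$ be the extension of $w$ by a freeze of $j$, and define
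\[
\Psi_s(\kappa)_w^j=\la\,U^j(wj).
\]
Since $\E\tau_j=1$, this is $\la$ times an average of $\eta$ over extensions of $w$. The averaging weights depend only on $j$, $F(w)$ and the added path. We seek a fixed point of $\Psi_s$.

\begin{lemma}\label{lem:compare}
Run the above construction twice on a history $w_0$ and all its extensions, with net drifts $\beta$ and $\beta'$. Assume either that $w_0=o$ and $D=0$, or that $w_0$ has type $\{i\}$ and the two inherited weights of stock $i$ differ by $D$. Let $\omega=\osc(\beta'-\beta)$, taken over these histories and all their open stocks. Then, on these histories,
\[
|x'-x|,\ |y'-y|,\ |g'-g|,\ |\ell'-\ell|\le D+\tfrac53\omega,\qquad |z'-z|\le D+\tfrac43\omega,
\]
and $\osc(\eta'-\eta)\le2D+\frac{13}3\omega$.
\end{lemma}

\begin{proof}
We have $|a'-a|\le\omega$, and we argue by induction. Under $T_1$ or $T_2$, the new coordinates differ by at most $\frac12(D+\frac53\omega+\omega)\le D+\frac43\omega$. Under $T_3$, the quantities $(1-z)/2\pm a$ differ by at most $\frac12(D+\frac43\omega)+\omega\le D+\frac53\omega$. This gives the bounds for $g$, $x$ and $y$. The bound for $\ell$ follows from its four possible forms, and the last claim follows from $\eta=\beta^j-\ell$.
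\end{proof}

Let $B_1=B_3=[0,1/3]$, $B_2=[1/2,0.96]$ and $B=B_1\times B_2\times B_3$. Suppose that
\begin{equation}\label{eq:arange}
|a-s|\le\tfrac1{30}\ \text{ in }T_1\text{ and }T_3,\qquad |a|\le\tfrac1{30}\ \text{ in }T_2.
\end{equation}
In the first case $a\in[0.36,0.46]$. Then $T_i(\cdot,a)$ maps $B_i$ into $B$, because its new coordinates satisfy
\begin{equation}\label{eq:box}
\begin{aligned}
T_1&:\quad y\in[0.51,0.73],\quad z\in[0.10,0.32];\\
T_2&:\quad x,z\in[1/300,4/15];\\
T_3&:\quad x\in[0,0.14],\quad y\in[2/3,0.96].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:fixed}
For each $s\in J$, the map $\Psi_s$ has a unique fixed point in
\[
\mathcal C=\{\kappa:\ 0\le\kappa\le1/20,\ \osc\kappa\le1/30\}.
\]
At this fixed point, $\pi_w\in B$, $\eta_w>0$ and $m_w\ge0$ for all $w$.
\end{lemma}

\begin{proof}
Let $\kappa\in\mathcal C$. Then \eqref{eq:arange} holds, so all $\pi_w$ lie in $B$. It follows that $b_j-\ell_w\in[0.4,1]$, whence $0.35\le\eta\le1$ and $\osc\eta\le19/30$. Therefore $0\le\Psi_s(\kappa)\le1/20$ and $\osc\Psi_s(\kappa)\le19/600<1/30$. So $\Psi_s$ preserves the closed set $\mathcal C$.

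For two arrays, Lemma \ref{lem:compare} with $\omega\le2\|\kappa'-\kappa\|_\infty$ gives $\|\eta'-\eta\|_\infty\le\frac{13}3\|\kappa'-\kappa\|_\infty$. Hence $\Psi_s$ is a contraction with constant $13/60$. Finally,
\[
m_o\ge s-\tfrac1{30}-\tfrac14\bigl(1+s+\tfrac1{30}\bigr)=\tfrac14\bigl(3s-\tfrac76\bigr)>0.\qedhere
\]
\end{proof}

From now on, all quantities are evaluated at this fixed point.

\subsection{Optimality}
Call a bounded array $\xi=(\xi_w)$ of vectors in $\R^3$ a \emph{variation} if $\sum_j\xi_w^j=0$ for all $w$, and $\xi_w^j=\xi_{w^-}^j$ for $j\in F(w)$.

\begin{lemma}\label{lem:opt}
The rule $\pi_{H_t}$ is optimal. For every variation $\xi$,
\begin{equation}\label{eq:euler}
\sum_wp_w\nabla f_{F(w)}(\pi_w)\cdot\xi_w=-\sum_wp_wm_w\xi_w^1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_t$ be either $\xi_{H_t}$ for a variation, or $\tilde\pi_t-\pi_{H_t}$ for a competing rule $\tilde\pi$. Consider the bounded process $Y_t=\sum_{j\in M_t}\xi_t^jU^j(H_t)$. While $j$ is frozen, $\xi^j$ is constant and the $j$-th term has drift $-\eta\xi^j$, including its jump to zero at the reopening. While $j$ is open, that term is zero and jumps to $\xi^jU^j(H_tj)$ at rate $\la$. Since $\kappa=\Psi_s(\kappa)$, the drift of $Y$ is
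\[
\sum_{j\notin M_t}\kappa^j_{H_t}\xi_t^j-\eta_{H_t}\sum_{j\in M_t}\xi_t^j.
\]
Together with \eqref{eq:foc}, this gives, uniformly in $T$,
\[
\E\int_0^T\nabla f_{M_t}(\pi_{H_t})\cdot\xi_t\,dt
=\E\int_0^T\Bigl(\eta_{H_t}\sum_{j=1}^3\xi_t^j-m_{H_t}\xi_t^1\Bigr)dt+O(1).
\]
For a variation, dividing by $T$ and letting $T\to\infty$ yields \eqref{eq:euler}.

For a competing rule, the integrand on the right is nonpositive, because $\sum_j\xi^j\le0$ and $m\xi^1=m\tilde\pi^1\ge0$. Expanding the quadratic function $f$, and using that stock 3 is uncorrelated with the others, we obtain
\begin{equation}\label{eq:gap}
\E\int_0^T\bigl[f_{M_t}(\tilde\pi_t)-f_{M_t}(\pi_{H_t})\bigr]dt
\le O(1)-\frac12\,\E\int_0^T(\xi_t^3)^21_{\{3\notin M_t\}}\,dt.
\end{equation}
This proves optimality.
\end{proof}

\subsection{Dependence on the Drift}
After a history $w$ of type $\{3\}$, the agent holds stock 1 exactly when $g_w>0$. The next lemma shows that all these switching functions decrease in $s$ at comparable speeds.

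\begin{lemma}\label{lem:speed}
The functions $\pi_w(s)$ and $m_w(s)$ are Lipschitz on $J$, uniformly in $w$. For $s<s'$ in $J$ and every $w$ of type $\{3\}$,
\[
-\tfrac32(s'-s)\le g_w(s')-g_w(s)\le-\tfrac16(s'-s).
\]
\end{lemma}

\begin{proof}
Let $h=s'-s$, let $\kappa,\kappa'$ be the two fixed points, and let $\omega_0=\osc(\kappa'-\kappa)$. Then $\osc(\beta'-\beta)\le h+\omega_0$. Lemma \ref{lem:compare} gives $\omega_0\le\frac{13}{60}(h+\omega_0)$, that is, $\omega_0\le\frac{13}{47}h$. The Lipschitz claims now follow from the same lemma.

Pass first from $(s,\kappa)$ to $(s',\kappa)$. This raises $a$ by $h$ in $T_1$ and $T_3$, and leaves it unchanged in $T_2$. We claim that the resulting increments satisfy
\[
\delta x\in[-h,0],\qquad\delta y\in[0,\tfrac43h],\qquad\delta z\in[-\tfrac23h,0].
\]
We check this by induction.
\begin{itemize}
\item Under $T_1$, including the root, $\delta y=(h-\delta x)/2\in[h/2,h]$ and $\delta z=(-h-\delta x)/2\in[-h/2,0]$.
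\item Under $T_2$, $\delta x=\delta z=-\delta y/2\in[-\frac23h,0]$.
\item Under $T_3$, $\delta g=-\delta z/2-h\in[-h,-\frac23h]$ and $\delta x\in[\delta g,0]$. Also $\delta y$ lies between $-\delta z$ and $h-\delta z/2$, hence in $[0,\frac43h]$.
\end{itemize}
Now pass from $(s',\kappa)$ to $(s',\kappa')$. By Lemma \ref{lem:compare}, this changes $g_w$ by at most $\frac53\cdot\frac{13}{47}h<h/2$. Adding this change to $\delta g\in[-h,-\frac23h]$ completes the proof.
\end{proof}

\subsection{Density of the Frozen Weights}

\begin{lemma}\label{lem:dense}
Fix $s\in J$. There is a closed interval $I_3$ of positive length with the following property. For all $z\in I_3$ and $n\ge1$, some history $w$ of type $\{3\}$ and length $4n+1$ has $|\pi_w^3-z|\le(2/3)^n$. Moreover, $\inf_w|g_w(s)|=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the rule is an iterated function system.}
Let $w,w'$ both have type $\{i\}$, and let $D=|\pi^i_w-\pi^i_{w'}|$. Identify their extensions by the added path. Let $\omega$ be the oscillation of the difference between the two arrays of charges on these extensions, including $w,w'$ themselves. Lemma \ref{lem:compare} and the fixed point equation give $\omega\le\frac1{20}(2D+\frac{13}3\omega)$. Hence
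\[
|a_w-a_{w'}|\le\omega\le\tfrac6{47}D\le\tfrac16D.
\]
So $a_w=a_i(\pi_w^i)$ for a $\frac16$-Lipschitz function $a_i$ on the set of attained weights. Extend $a_i$ to $B_i$, keeping this Lipschitz constant and the bounds \eqref{eq:arange}. Write $T_i(t)=T_i(t,a_i(t))$, with coordinates $T_i^j:B_i\to B_j$.

Let $i\ne j$. Along the two steps $\{i\}\to\{i,j\}\to\{j\}$, a frozen weight $t$ of stock $i$ is replaced by the frozen weight $T_i^j(t)$ of stock $j$. By \eqref{eq:maps}, these six maps are $\frac23$-Lipschitz, except for $T_3^2$, which is $1$-Lipschitz. Since $T_3^2$ cannot occur twice in a row, any $2n$ consecutive maps contract distances by the factor $(2/3)^n$.

\emph{Step 2: three intervals cover each other.}
For $i\ne j$, let $t$ be the fixed point of the contraction $T_j^i\circ T_i^j$. The portfolios $T_i(t)$ and $T_j(T_i^j(t))$ agree in two coordinates, so they are equal. Call this portfolio $P_{ij}=P_{ji}$.

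For $\{i,j,k\}=\{1,2,3\}$, let $I_j$ be the closed interval with endpoints $P_{ij}^j$ and $P_{jk}^j$. By continuity, $T_i^j(I_i)$ contains the interval between $P_{ij}^j$ and $P_{ik}^j$. Likewise, $T_k^j(I_k)$ contains the interval between $P_{ik}^j$ and $P_{jk}^j$. Therefore
\[
I_j\subseteq T_i^j(I_i)\cup T_k^j(I_k).
\]
Iterating, every $z\in I_3$ is the image of a point of some $I_i$ under $2n$ consecutive maps. Apply the same maps to the weight $\pi_o^i$, which is frozen at the history $(\emptyset,\{i\})$. This produces a history of type $\{3\}$ and length $4n+1$ whose frozen weight is within $(2/3)^n$ of $z$.

\emph{Step 3: the constraint cuts through $I_3$.}
Put $g(z)=(1-z)/2-a_3(z)$. The portfolio $P_{23}$ is in the range of $T_2$, so its first coordinate is positive by \eqref{eq:box}. It is also in the range of $T_3$, so $g(P_{23}^3)>0$.

Now write $P_{13}=(x,y,z)$ and suppose that $g(z)\ge0$. Then $x=(1-z)/2-a_3$ and $z=(1-x-a_1)/2$. This gives
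\[
3x=1+a_1-4a_3\le\tfrac76-3s<0,
\]
a contradiction. So $g$ has opposite signs at the endpoints of $I_3$. Hence $I_3$ has positive length and contains a zero of $g$. Since $g_w=g(\pi_w^3)$, Step 2 gives $\inf_w|g_w|=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
For bounded arrays $\xi,\zeta$, write
\[
\mathcal L(\xi)=\sum_{w:\,2\notin F(w)}p_w\xi_w^2,\qquad
\mathcal Q(\xi,\zeta)=\sum_wp_w\sum_{i,j\notin F(w)}A_{ij}\xi_w^i\zeta_w^j,
\]
where superscripts denote coordinates. The set of rules does not depend on $s$. Using at $s'$ the rule that is optimal at $s$ gives $G(s')\ge G(s)+(s'-s)\mathcal L(\pi(s))$, and the same holds with $s$ and $s'$ exchanged. By Lemma \ref{lem:speed}, $G$ is therefore differentiable, with the Lipschitz derivative $G'(s)=\mathcal L(\pi(s))$.

By the same lemma, each $g_w$ has at most one zero in $J$. Call it $s_w$ when it exists, and define the finite measure
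\[
\nu=\sum_wp_w\delta_{s_w}.
\]
Its atoms are dense. Indeed, if $[s-h,s+h]\subset J$, Lemma \ref{lem:dense} provides $w$ with $|g_w(s)|<h/6$, and then $|s_w-s|<h$ by Lemma \ref{lem:speed}.

Let $J_0$ be the set of $s\in J$ at which all $\pi_w$, $m_w$ and $g_w$ are differentiable and no $g_w$ vanishes. It has full measure, as there are countably many histories. Denote derivatives in $s$ by a dot. For $s\in J_0$, the array $\dot\pi(s)$ is a variation, and $G''(s)=\mathcal L(\dot\pi(s))$ by dominated convergence. Differentiating \eqref{eq:euler} for a fixed variation $\xi$ gives
\[
\mathcal L(\xi)-\mathcal Q(\dot\pi(s),\xi)=-\sum_wp_w\dot m_w(s)\xi_w^1.
\]
Let $s<s'$ belong to $J_0$. Apply this identity at $s'$ with $\xi=\dot\pi(s)$, and at $s$ with $\xi=\dot\pi(s')$. Since $\mathcal Q$ is symmetric, subtraction leaves
\[
G''(s)-G''(s')=\sum_wp_w\bigl[\dot m_w(s)\dot\pi_w^1(s')-\dot m_w(s')\dot\pi_w^1(s)\bigr].
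\]
The root contributes nothing, because $\pi_o^1\equiv0$. For type $\{3\}$ we have $\pi_w^1=g_w^+$ and $m_w=g_w^-$, with $g_w$ decreasing. So the first product always vanishes, and the second vanishes unless $s<s_w<s'$. Thus
\[
G''(s)-G''(s')=\sum_{w:\,s<s_w<s'}p_w\,\dot g_w(s)\,\dot g_w(s').
\]
By Lemma \ref{lem:speed}, each product $\dot g_w(s)\dot g_w(s')$ lies in $[1/36,9/4]$. Since $G'$ is Lipschitz, it follows that $G'$ is concave and that, as measures on $J$,
\begin{equation}\label{eq:atoms}
\tfrac1{36}\,\nu\le-G'''\le\tfrac94\,\nu.
\end{equation}
This proves (i).

For (ii), let $Z$ be the set of at most $N$ weights that the rule gives to stock 3. By \eqref{eq:gap}, its reward is at most $G-\frac12p_w\operatorname{dist}(\pi_w^3,Z)^2$ for every $w$ at which stock 3 is open. Some $z\in I_3$ is at distance at least $|I_3|/(2N)$ from $Z$. Take the least $n$ with $(2/3)^n\le|I_3|/(4N)$, and the history given by Lemma \ref{lem:dense} for $z$ and $n$. Its last ancestor $w$ at which stock 3 is open has the same third coordinate. So $\operatorname{dist}(\pi_w^3,Z)\ge|I_3|/(4N)$, and $p_w\ge p_o(\la/3)^{4n+1}$ by \eqref{eq:pw}. Since $n=O(1+\log N)$, the claim follows. \qed

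\begin{rem}
Individual kinks can be located. Take the history that passes from $\emptyset$ through the types $\{2\},\{1\},\{2\},\{3\}$, with one doubly frozen regime between consecutive ones. With zero charges, \eqref{eq:maps} gives $g_w=(11-27s)/32$. Since $0\le\kappa\le\la$, the corresponding kink tends to $11/27\approx0.4074$ as $\la\to0$. By \eqref{eq:atoms}, each history contributes a kink whose size is comparable to its stationary probability, so most kinks are small. The theorem rules out exact formulas, not accurate numerical approximation.
\end{rem}

\section{Conclusion}\label{sec:concl}

The fast-scale result of LM has two parts: the limit is a Merton problem, and its Sharpe ratio is explicit. Under our standing assumptions, the first part holds for any number of stocks. The second holds for two stocks and every finite irreducible chain, but can fail for three stocks with independent freezes. The third stock matters because the agent must then divide her liquid wealth between two open stocks, and either share may become the next frozen position. We have not classified the regime structures that admit finite formulas when $d\ge3$, nor determined the rate of convergence in Theorem \ref{thm:hom}.

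\appendix

\section{Proof of Lemma \ref{lem:cell}}

For $\varrho>0$, let $v_e^\varrho(\pi)$ be the supremum of $\E\int_0^\infty\e^{-\varrho t}f_{M_t}(\pi_t)\,dt$ over rules started from $M_0=e$ and $\pi_{0-}=\pi$. This function is concave, depends only on the coordinates in $F(e)$, and satisfies $|\varrho v_e^\varrho|\le\|f\|_\infty$. Conditioning on the first jump gives
\begin{equation}\label{eq:disc}
\varrho v_e^\varrho(\pi)=\sup_{\tilde\pi\in\Delta_e(\pi)}\Bigl\{f_e(\tilde\pi)+\sum_{e'}q_{ee'}v_{e'}^\varrho(\tilde\pi)\Bigr\}.
\end{equation}

Let $(\pi_t)$ be a rule started from $\pi$, let $\bar\pi\in\Delta$, and put $D=|\pi-\bar\pi|$. Let $\tau$ be the first time by which every stock has been open. Define a rule started from $\bar\pi$ as follows. Stock $i$ has weight $\bar\pi^i$ until it is first open. It then has weight $(\pi_t^i-D)^+$ until it is open at some time $t\ge\tau$, and weight $\pi_t^i$ afterwards.

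This rule is feasible. Before $\tau$, either some reduced weight is positive and the total is at most $|\pi_t|+D-D$, or the total is at most $|\bar\pi|$. From $\tau$ on, each weight is at most $\pi^i_t$. The two rules differ by at most $D$ in each coordinate, and they agree after a time of bounded mean. Hence the functions $v_e^\varrho$ are Lipschitz, uniformly in $\varrho$.

Holding cash until $M$ reaches $e'$ shows that $v_e^\varrho(0)\ge v_{e'}^\varrho(0)-C$, with $C$ independent of $\varrho$. Fix a regime $e_0$. By the Arzel\`a--Ascoli theorem, along a sequence $\varrho\to0$ the functions $v_e^\varrho-v_{e_0}^\varrho(0)$ converge uniformly to some $v_e$, and $\varrho v_e^\varrho$ converges uniformly to a constant $\tilde G$. Passing to the limit in \eqref{eq:disc} gives \eqref{eq:cell} with $\tilde G$ in place of $G$. Dynkin's formula for the bounded process $v_{M_t}(\pi_t)$ shows that every rule has reward at most $\tilde G$, with equality if it selects maximizers. So $\tilde G=G$ for every $M_0$. \qed

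\section{Proof of Theorem \ref{thm:hom}}

\emph{Step 1: corrected wealth.}
Fix a small $\delta>0$. Choose polynomials $\phi_e$ in the coordinates of $F(e)$ such that $|\sum_{e'}q_{ee'}(\phi_{e'}-v_{e'})|\le\delta$ on $\Delta$ for every $e$. For a given strategy, let $y_t$ be the right-continuous vector of weights of the frozen stocks, with zeros in the other coordinates. Put
\[
Z_t=X_t\exp\bigl(\eps\phi_{M^\eps_t}(y_t)\bigr).
\]
The $O(\cdot)$ terms below are uniform over strategies. Between switches, the frozen share holdings are constant, so $dy^i=y^i(c/X+O(1))\,dt+O(1)\,dW$. Hence
\[
d\log Z=d\log X+O(\eps)(1+c/X)\,dt+O(\eps)\,dW.
\]
A switch from $e$ to $e'$ has rate $q_{ee'}/\eps$ and changes $\log Z$ by
\[
\eps\Bigl(\phi_{e'}(\pi)-\phi_e(\pi)-\sum_{i\in F(e')\setminus F(e)}L_i\pi^i\Bigr)+O(\eps^2).
\]
By It\^o's formula, the drift of $u(Z)$ in regime $e$ is therefore
\begin{equation}\label{eq:drift}
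Z^\gamma\Bigl[r+f_e(\pi)+\sum_{e'}q_{ee'}\phi_{e'}(\pi)+O(\eps)-(1+O(\eps))\frac cZ\Bigr].
\end{equation}

\emph{Step 2: upper bound.}
Put $\tilde c=(1-\delta)c$ and $\hat V=\hat V_{G+2\delta}$. For small $\eps$, \eqref{eq:cell} bounds \eqref{eq:drift} by $Z^\gamma[r+G+2\delta-\tilde c/Z]$. The function $\hat V$ is an increasing affine function of $u$, and
\[
\rho\hat V(z)=\sup_{c}\bigl\{u(c)+((r+G+2\delta)z-c)\hat V'(z)\bigr\}.
\]
So $\int_0^t\e^{-\rho s}u(\tilde c_s)\,ds+\e^{-\rho t}\hat V(Z_t)$ is a local supermartingale.

Since $\pi\in\Delta$, there is $C>0$ such that $\e^{-Ct}X_t+\int_0^t\e^{-Cs}c_s\,ds$ is a nonnegative supermartingale. For a bounded stopping time $\tau$, this gives $\E[\int_\tau^{\tau+1}c_t\,dt\mid\mathcal F_\tau]\le\e^CX_\tau$. As $u^-$ is convex and nonincreasing, Jensen's inequality yields
\[
u(\e^CX_\tau)^-\le\E\Bigl[\int_\tau^{\tau+1}u(c_t)^-dt\Bigm|\mathcal F_\tau\Bigr].
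\]
Hence the negative part of the local supermartingale is uniformly integrable over stopping times $\tau\le T$, and $\e^{-\rho T}\E\hat V(Z_T)^-\to0$ as $T\to\infty$. Fatou's lemma removes the localization, and letting $T\to\infty$ gives $\E\int_0^\infty\e^{-\rho t}u((1-\delta)c_t)\,dt\le\hat V(Z_0)$. Take the supremum over strategies, let $\eps\to0$, and then let $\delta\to0$. We obtain $\limsup V^\eps(x)\le\hat V_G(x)$.

\emph{Step 3: a fund without consumption.}
In regime $e$, write a portfolio as $y+(1-|y|)\chi$, where $\chi\in\Delta$ is supported on the open stocks. The objective in \eqref{eq:cell} is continuous in $(y,\chi)$ and concave in $\chi$. A maximizer at one $y$ is $\delta$-optimal nearby. A Lipschitz partition of unity therefore gives a Lipschitz function $\chi_e(y)$ that is $\delta$-optimal everywhere.

Let $\bar X$ be the wealth generated by this feedback from $\bar X_0=1$, without consumption. It is well defined: between switches, the liquid wealth is either zero or has a logarithm that solves an equation with bounded Lipschitz coefficients. All positive and negative moments of $\bar X_t$ are bounded for small $\eps$, locally uniformly in $t$. For small $\eps$, the drift \eqref{eq:drift} is at least $Z^\gamma(r+G-3\delta)$. Taking expectations and integrating this differential inequality gives
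\begin{equation}\label{eq:fund}
\liminf_{\eps\to0}\E\,u(a\bar X_t)\ge u\bigl(a\e^{(r+G-3\delta)t}\bigr),\qquad a>0,\ t\ge0.
\end{equation}

\emph{Step 4: lower bound.}
Choose $a_0>0$ with $\rho+\gamma a_0>0$. Keep $\delta x$ in cash. Since $r\ge0$, this finances the consumption $\underline c_t=\delta xa_0\e^{-a_0t}$, which has finite utility.

Fix $h>0$ and divide the remaining wealth into the amounts
\[
x_n=(1-\delta)x(1-\e^{-kh})\e^{-knh},\qquad n\ge0.
\]
Invest $x_n$ in the fund until time $nh$, and then sell each of its stocks at the first opportunity. If the sales are complete by time $(n+1)h$, consume the proceeds evenly over $[(n+1)h,(n+2)h)$, in addition to $\underline c$. The sum of these accounts is an admissible strategy.

The waiting time for the sales tends to zero in probability as $\eps\to0$. So, with probability tending to one, they are completed in time and raise at least $(1-\delta)x_n\bar X_{nh}$. On the complementary event, consumption is still at least $\underline c$. Using \eqref{eq:fund}, the moment bounds, and Fatou's lemma with the minorant $u(\underline c_t)$, we find
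\[
\liminf_{\eps\to0}V^\eps(x)\ge\int_0^h\e^{-\rho t}u(\underline c_t)\,dt
+\sum_{n\ge0}\int_{(n+1)h}^{(n+2)h}\e^{-\rho t}u\Bigl(\frac{(1-\delta)x_n}{h}\e^{(r+G-3\delta)nh}\Bigr)dt.
\]
Let $h\to0$ and then $\delta\to0$. Since $\rho-\gamma(r+G-k)=k>0$, the right-hand side converges to
\[
\int_0^\infty\e^{-\rho t}u\bigl(kx\,\e^{(r+G-k)t}\bigr)\,dt=\hat V_G(x).
\]
This completes the proof. \qed

\end{document}
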